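# Class Cover Catch Digraphs in High Dimensions: One Prototype per Minority Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many prototypes a class cover catch digraph (CCCD) needs in high dimensions. For uniform data in $\mathbb R^d$ with $\lambda$ target points per non-target point, the domination number per non-target point converges to a constant $c_d(\lambda)$. This constant is known only for $d=1$, and the classical upper bound that is uniform in $\lambda$ is exponential in $d$. We prove that $c_d(\lambda)\to1$ as $d,\lambda\to\infty$, at arbitrary relative rates, and that $c_d(\lambda)$ is within absolute constant factors of $\min(\lambda,1)$ for all $d$ and $\lambda$. Hence, for any class densities in any dimension, the limiting proportion of prototypes is within absolute constant factors of the Bayes risk. In contrast, proportional-edge proximity catch digraphs (PE-PCDs) need at least $\frac12\min\{\lambda,(\sqrt d/3)^d\}$ prototypes per non-target point for large $d$. We also show that the complement of a Poisson process is a union of $1+o(1)$ open balls per point, which is optimal.

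*Keywords:* Class cover problem, Class imbalance, Delaunay tessellation, Domination, Prototype selection, Sphere covering

## 1 Introduction

Class cover methods represent a class by a few regions that contain all of its training points and no point of the other class (Cannon and Cowen, 2004). The centers of these regions serve as prototypes, and their number measures the complexity of the classifier (Bien and Tibshirani, 2011). In the class cover catch digraphs (CCCDs) of Priebe et al. (2001), each point of the *target class* carries the largest ball around it that avoids the *non-target class*. The smallest number of prototypes is then the domination number of a digraph. Priebe et al. (2003) built classifiers on these digraphs, and Manukyan and Ceyhan (2016) observed that they greatly reduce the majority class of an imbalanced data set.

The size of the domination number is well understood only on the line. Priebe et al. (2001) found its distribution for uniform data. With $\lambda$ target points per non-target point, DeVinney and Wierman (2002) showed that the number of prototypes per non-target point converges to
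$$c_1(\lambda)=\frac{\lambda(13\lambda+12)}{3(\lambda+1)(3\lambda+4)},$$
which tends to $13/9$ as $\lambda\to\infty$. Wierman and Xiang (2008) extended this to non-uniform data. Ceyhan et al. (2021) proved by subadditivity that a limit $c_d(\lambda)$ exists in higher dimensions, without determining it. To our knowledge, the only upper bounds that are uniform in $\lambda$ are of kissing number type (DeVinney, 2003; DeVinney and Priebe, 2006), and these are exponential in $d$.

This intractability motivated the proximity catch digraphs (PCDs), which are built on the Delaunay tessellation of the non-target class (Ceyhan and Priebe, 2005; Ceyhan, 2010). Manukyan and Ceyhan (2017) used the exactly computable minimum dominating sets of proportional-edge PCDs (PE-PCDs) for classification. They identified the rapid growth of the number of prototypes with $d$ as the main obstacle, and proposed looking for schemes with fewer pieces than the Delaunay tessellation. It is natural to ask whether such growth is intrinsic to covering one class while avoiding the other.

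We show that it is not. Our main result is that
$$c_d(\lambda)\to1\qquad\text{as } d\to\infty \text{ and }\lambda\to\infty,$$
with no relation assumed between $d$ and $\lambda$. Thus, in high dimensions, a minimum dominating set shrinks a heavily dominant majority class to the size of the minority class. We also bound $c_d(\lambda)/\min(\lambda,1)$ above and below by absolute constants. For arbitrary densities, this ties the number of prototypes to the Bayes risk, and it gives a dimension-free bound on the error of the CCCD classifier.

The hardest case is that of very large $\lambda$, where essentially all of space except the non-target points must be covered. Two constraints then meet at the same constant. Empty balls of volume about $\frac12d\log d$ are just abundant enough to be chosen one per non-target point, and $\frac12 d\log d$ is the density at which random balls cover space (Rogers, 1957; Dumer, 2007; Bukh et al., 2025). Also, each non-target point must be surrounded by $d+1$ balls that nearly touch it, and each ball can touch only $d+1$ points. We make the same balls do both jobs. Away from the non-target points we use the two-net argument of Dumer (2007), in the form given by Bukh et al. (2025). Near them, independent random directions would lose a factor of two (Wendel, 1962), so we add a small second family of balls that corrects the first.

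The article is organized as follows. Section 2 collects the auxiliary tools, and Section 3 states the main theorems. We construct the covers in Section 4 and prove the lower bounds in Section 5. Section 6 treats classification and the comparison with PE-PCDs, and Section 7 is a discussion. Two proofs are deferred to the Appendix.

## 2 Class Cover Catch Digraphs and the Auxiliary Tools

### 2.1 Class Cover Catch Digraphs

Let $\mathcal X$ (the target class) and $\mathcal Y$ (the non-target class) be disjoint locally finite subsets of $\mathbb R^d$, and let $B(x,t)$ denote an open ball. The *ball of* $x$ is $B(x,\operatorname{dist}(x,\mathcal Y))$. The CCCD has vertex set $\mathcal X$, and $x$ dominates the points of $\mathcal X$ in its ball. The domination number $\gamma(\mathcal X,\mathcal Y)$ is the least size of a set that dominates all of $\mathcal X$. We begin with a crude form of the kissing number bound.

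**Proposition 2.1.1.** *The target points in the Voronoi cell of any $y\in\mathcal Y$ can be dominated by $5^d$ of them. If the cell is bounded, the whole cell except $y$ is covered by the balls of $5^d$ of its points.*

**Proof:** The unit sphere is covered by $5^d$ closed caps of diameter less than $1$. These define cones at $y$ in which all angles are less than $60^\circ$. If $x,x'$ lie in the cell and in one cone, and $0<|x-y|\le|x'-y|$, then $|x-x'|<|x'-y|$. So the farthest point in each cone covers the others. $\blacksquare$

For a cube $Q$, let $\gamma(Q)=\gamma(\mathcal X\cap Q,\mathcal Y\cap Q)$. A point of $(\mathcal X\cup\mathcal Y)\cap Q$ is a *boundary point* if it lies in the closure of an open ball that misses $\mathcal Y\cap Q$ and is not contained in $Q$. Let $\beta(Q)$ be the number of boundary points.

Any other target point of $Q$ is dominated by the same vertices in the full and in the restricted digraph. Any other non-target point of $Q$ has its Voronoi cell in $Q$. Hence, for finite data and disjoint cubes $Q_i$, Proposition 2.1.1 gives
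$$-\sum_i\beta(Q_i)\le\gamma(\mathcal X,\mathcal Y)-\sum_i\gamma(Q_i)\le 1+5^d\Big(\sum_i\beta(Q_i)+\big|\mathcal Y\setminus\textstyle\bigcup_iQ_i\big|\Big).\tag{1}$$

### 2.2 Balls and Random Directions

Let $\operatorname{rad}(v)$ be the radius of a ball of volume $v$, and let $U$ be uniform on the unit sphere. We use the following standard facts for large $d$.

- **F1.** $\operatorname{Vol}B(0,t)\le(5t/\sqrt d)^d$, and $\sqrt d/5\le\operatorname{rad}(v)\le\sqrt d/4$ for $1\le v\le d^2$.
- **F2.** Two balls of equal radius at most $\sqrt d/4$, with centers at distance $t$, share at most a fraction $e^{-2t^2}$ of their volume. (If the radius is $\varrho$, the intersection lies in a ball of radius $\sqrt{\varrho^2-t^2/4}$.)
- **F3.** $P(\langle U,v\rangle\ge t)\le\exp(-dt^2/(2|v|^2))$ for $t>0$. The same holds for a uniform point of the unit ball.
- **F4.** There is an absolute integer $K$ such that, with probability at least $1-10^{-d}$, independent copies $U_1,\dots,U_{Kd}$ of $U$ satisfy $\max_i\langle U_i,p\rangle\ge|p|/\sqrt d$ for all $p$.

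Fact F4 is the $\epsilon$-net theorem (Blumer et al., 1989). The caps in question have measure at least $1/10$ and VC dimension at most $d+1$, so the failure probability is at most $2(2eK)^{d+1}2^{-Kd/20}$.

**Proposition 2.2.1.** *Let $\mu$ be a measure on the unit sphere whose mass satisfies $d/C\le|\mu|\le2d$, and suppose $\int\langle u,v\rangle^2d\mu\le C|v|^2$ for all $v$, with $C$ fixed. Let $M$ be the sum of the points of a Poisson process with intensity $\mu$. Then, with probability $1-o(1/d)$,*
$$\Big|M-\int u\,d\mu\Big|^2=|\mu|+o(d).$$

**Proof:** Condition on the number of points being $n=|\mu|+O(d^{0.6})$. The mean $\bar u$ of one point has norm $O(d^{-1/2})$, so it suffices to treat $M_n$, where $M_k=\sum_{i\le k}(u_i-\bar u)$. We have $E|M_k|^4=O(d^2)$ and
$$|M_n|^2=(1+o(1))n+2\sum_kD_k,\qquad D_k=\langle M_{k-1},u_k-\bar u\rangle.$$
The martingale differences $D_k$ have conditional second and fourth moments $O(|M_{k-1}|^2/d)$ and $O(|M_{k-1}|^4/d)$. The Rosenthal inequality for martingales (Burkholder, 1973) gives
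$$E\Big(\sum_k D_k\Big)^4\le C'\Big[E\Big(\sum_k E(D_k^2\mid u_1,\dots,u_{k-1})\Big)^2+\sum_k ED_k^4\Big]=O(d^2).$$
Hence $P(|\sum_kD_k|>d^{0.9})=O(d^{-1.6})$. $\blacksquare$

### 2.3 Empty Balls of a Poisson Process

Let $\mathcal Y$ be a Poisson process of intensity $1$. We repeatedly use the Mecke formula (Last and Penrose, 2017):
$$E\sum_{y\in\mathcal Y}f(y,\mathcal Y)=\int Ef(y,\mathcal Y\cup\{y\})\,dy.$$
Fix $\varepsilon\in(0,1/8)$. For $0<V\le(\frac12-\varepsilon)d\log d$, put
$$R=\operatorname{rad}(V),\quad R'=\operatorname{rad}(d^2),\quad\sigma=d^{\varepsilon/10},\quad\rho(x)=e^V\,I\big(\mathcal Y\cap B(x,R)=\emptyset\big).$$
Thus $E\rho(x)=1$. A quantity is *negligible* if it is $O(d^{-k})$ for every $k$, with $\varepsilon$ fixed. By F1, both $e^V\operatorname{Vol}B(0,\sigma)$ and $e^{(1+\varepsilon)V}\operatorname{Vol}B(0,\sigma)$ are at most $d^{-\varepsilon d/3}$ for large $d$.

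The next proposition says that the empty balls near a location behave as they do on average, unless a point of $\mathcal Y$ is very close to that location.

**Proposition 2.3.1.** *Let $f(x)$ be a measurable function of $x$ and $\mathcal Y\cap B(x,R')$ with $0\le f\le\rho$. Let $z\in\mathbb R^d$ and $W=\int_{B(z,R')}f(x)\,dx$. For $d\ge d_0(\varepsilon)$,*
$$P\big(|W-EW|>d^{-20},\ \mathcal Y\cap B(z,\sigma)=\emptyset\big)\le e^{-d^2}.$$

See the Appendix for the proof. The proposition also applies when $f$ is computed after adding finitely many deterministic points to $\mathcal Y$, since these only decrease $\rho$. In that case the emptiness condition refers to the Poisson points only. Signed functions are handled through their positive and negative parts.

## 3 Minimum Dominating Sets of Random CCCDs

### 3.1 The Limiting Constant

Let $\mathcal X$ and $\mathcal Y$ be independent Poisson processes on $\mathbb R^d$ with intensities $\lambda$ and $1$. The existence of the following limit is due to Ceyhan et al. (2021). We include the short argument in the form that we need.

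**Proposition 3.1.1.** *As the cube $Q$ grows, $\gamma(Q)/\operatorname{Vol}Q$ converges in $L^1$ to a constant $c_d(\lambda)\le\min(\lambda,5^d)$. Any dominating set of the infinite CCCD that is jointly stationary with $(\mathcal X,\mathcal Y)$ has intensity at least $c_d(\lambda)$.*

**Proof:** A boundary point at distance $t$ from $\partial Q$ lies in the closure of a ball of diameter $t/2$ that misses $\mathcal Y$. The probability of this tends to $0$ as $t\to\infty$, so $E\beta(Q)=o(\operatorname{Vol}Q)$. Tile a large cube by cubes of side $t$, apply (1) and the law of large numbers, and let $t\to\infty$. This gives the convergence, and Proposition 2.1.1 gives the bound. Finally, $\gamma(Q)\le|S\cap Q|+\beta(Q)$ for any dominating set $S$. $\blacksquare$

### 3.2 The Domination Number in High Dimensions

**Theorem 3.2.1.** *For every $\eta>0$ there is $n_0$ such that $|c_d(\lambda)-1|<\eta$ whenever $d\ge n_0$ and $\lambda\ge n_0$.*

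**Theorem 3.2.2.** *There are constants $C_d$, with $\sup_dC_d<\infty$ and $\limsup_dC_d\le2$, such that for all $d\ge1$ and $\lambda>0$,*
$$\tfrac1{20}\min(\lambda,1)\le c_d(\lambda)\le C_d\min(\lambda,1).$$

The case $\lambda=\infty$ has a purely geometric form.

**Theorem 3.2.3.** *Consider families of open balls, jointly stationary with $\mathcal Y$, whose union is exactly $\mathbb R^d\setminus\mathcal Y$. The infimum of their intensities is at least $1$, and it tends to $1$ as $d\to\infty$.*

The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 4 CCCD Covers

In this section $\varepsilon$ is fixed and $d\to\infty$. All estimates are uniform in $\lambda$.

### 4.1 Covers for Moderate Imbalance

**Proposition 4.1.1.** *If $1\le\zeta\le2$ and $\zeta<\lambda\le d^{(1/2-\varepsilon)d}$, then*
$$c_d(\lambda)\le\zeta+(1+o(1))\,\zeta^\zeta\lambda^{1-\zeta}+o(1).$$

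**Proof:** Take $V=\log(\lambda/\zeta)$. Select every target point $x$ with $\rho(x)>0$, and then every target point that these fail to dominate. Given $\mathcal Y$, the first group is a Poisson process with intensity $\zeta\rho$, so its overall intensity is $\zeta$. It leaves the origin uncovered with probability at most $Ee^{-\zeta W}$, where $W=\int_{B(0,R)}\rho$ has mean $V$. By Proposition 2.3.1, the second group has intensity at most
$$\lambda\Big(\operatorname{Vol}B(0,\sigma)+e^{-d^2}+e^{-\zeta(V-d^{-20})}\Big).$$
Now apply Proposition 3.1.1. $\blacksquare$

### 4.2 Covers for Extreme Imbalance

In Sections 4.2–4.5 we prove the following.

**Proposition 4.2.1.** *If $\lambda\ge d^{(1/2-\varepsilon/2)d}$, then $c_d(\lambda)\le1+5\varepsilon+o(1)$.*

We set
$$\Lambda=\log d,\quad V=(\tfrac12-\varepsilon)d\Lambda,\quad\zeta=1+4\varepsilon,\quad r=\Lambda^{-0.1},\quad r_0=\Lambda^{-0.05}\sqrt d,$$
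$$s=d^{1/2-3\varepsilon/4}\lambda^{-1/d}\le d^{-\varepsilon/4},\qquad h=s\,d^{\varepsilon/8}.$$
We start from $\mathcal Y$ alone, choose the centers, and then build $\mathcal X$ so that it contains them.

#### 4.2.1 Proposals

We slide an empty ball until it touches $d$ points. For $x$ with $\rho(x)>0$, let
$$P_x=\{w:\ 2\langle w,y-x\rangle\le|y-x|^2-R^2\ \text{ for all }y\in\mathcal Y\cap B(x,R')\}.$$
The inequality for $y$ is equivalent to $|x+w-y|^2\ge R^2+|w|^2$.

Maximize a linear functional with an independent uniform direction over $P_x$. If there is a unique maximizer and its norm is at most $\Lambda^{-0.9}$, call it $w$, and let the *contact set* $T$ consist of the points whose inequalities are tight. Almost surely there are $d$ of them. Otherwise put $w=0$ and $T=\emptyset$. Finally, let $\xi$ be independent and uniform in $B(0,s)$, and put $x^*=x+w+\xi$.

We call $b=(x,w,\xi,T)$ a *proposal*. Given $\mathcal Y$, let $\nu$ be the measure on proposals obtained from $\rho(x)\,dx$ and this randomization. A proposal is *sound* if
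$$\operatorname{dist}(x^*,\mathcal Y)^2\ge R^2+|w|^2-h\quad\text{and}\quad|x^*-y|^2\le R^2+|w|^2+h\ \text{ for all }y\in T.\tag{2}$$
The *center* of $b$ is $x^*$ if $b$ is sound, and $x$ otherwise. In both cases the ball of the center has squared radius at least $R^2-h$.

**Proposition 4.2.2.** *Given $\rho(x)>0$, the probability that $T=\emptyset$ or that $b$ is unsound is negligible.*

**Proof:** Except with exponentially small probability, the $Kd$ points of $\mathcal Y$ nearest to $x$ lie in the ball of volume $V+2Kd$, and their directions satisfy F4. These points have $|y-x|^2-R^2\le4KR^2/V=O(1/\Lambda)$. Hence $P_x\subset B(0,O(1/\Lambda))$, and $T\ne\emptyset$.

For $y\in B(x,R')$, the shift $\xi$ changes $|x+w-y|^2$ by more than $h$ with probability at most $2\exp(-d^{\varepsilon/4}/32)$, by F3. The expected number of such points is at most $d^2$.

The points outside $B(x,R')$ are independent of $(w,\xi)$. They can violate (2) only by lying in $B(x^*,\sqrt{R^2+1})$, which has volume $O(V)$. Since $R'^2-R^2\ge\Lambda/15$ and $|x^*-x|\le1$, a point $x^*+q$ of this ball outside $B(x,R')$ has $\langle q,x^*-x\rangle\ge\Lambda/40$. By F3, such points occupy a negligible volume. $\blacksquare$

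For $y\in\mathcal Y$, let $\mathcal B_y$ be the set of proposals with $y\in T(b)$. For $b\in\mathcal B_y$ put $u_y(b)=(x-y)/|x-y|$, and let $\nu_y$ be the image of $\nu|_{\mathcal B_y}$ under $u_y$.

#### 4.2.2 The Two Rounds

Given $\mathcal Y$, let $\mathcal Z_1$ be a Poisson process of proposals with intensity $\zeta\nu$. The second round favors proposals whose directions oppose those of the first. For a constant $\theta=\theta(\varepsilon)$ chosen in Section 4.4, define
$$F_b(b')=\begin{cases}-\theta\,\langle u_y(b),u_y(b')\rangle&\text{if }T(b)\cap T(b')=\{y\}\text{ for some }y,\\0&\text{otherwise,}\end{cases}$$
$$\omega(b)=\exp\Big(\sum_{b'\in\mathcal Z_1}F_b(b')-\zeta\int(e^{F_b}-1)\,d\nu\Big).\tag{3}$$
The Laplace formula for Poisson processes gives $E[\omega(b)\mid\mathcal Y]=1$. Given $(\mathcal Y,\mathcal Z_1)$, let $\mathcal Z_2$ be Poisson with intensity $\varepsilon\min(\omega,d^{\varepsilon d/8})\,\nu$. The centers of both rounds together have intensity at most $1+5\varepsilon$.

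We now embed the centers in $\mathcal X$. Since $|w|+s\le1$, the image of $\nu$ under $b\mapsto x^*$ has density at most
$$e^V\frac{\operatorname{Vol}B(0,1)}{\operatorname{Vol}B(0,s)}=\lambda d^{-\varepsilon d/4}.$$
The same bound holds for $b\mapsto x$. So, conditionally on everything chosen before, the centers of each round form a Poisson process with density at most $\lambda/2$. Complete each round in turn to density exactly $\lambda/2$ with extra Poisson points. The union $\mathcal X$ is a Poisson process of intensity $\lambda$, independent of $\mathcal Y$, that contains all the centers.

We write $P^0$ for the law of this construction when the origin is added to $\mathcal Y$. By the Mecke formula, $P^0$ describes a typical non-target point.

### 4.3 Covering Away from the Non-Target Points

**Proposition 4.3.1.** *With $P^0$-probability at least $1-10^{-d}$, there is no other non-target point in $B(0,4r_0)$, and the balls of the centers of $\mathcal Z_1$ cover every point $p$ of the Voronoi cell of $0$ with $|p|\ge r$.*

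**Proof:** The first assertion fails with probability at most $(20\Lambda^{-0.05})^d$. If the cell is not contained in $B(0,\sqrt d)$, then one of $5^d$ fixed balls of radius $\sqrt d/2$ is empty, which has probability at most $5^d\exp(-2^d)$. We exclude both events. Then $B(z,\sigma)$ contains no Poisson point whenever $z$ is within distance $1$ of the cell, so Proposition 2.3.1 is available at all such $z$.

Fix a coarse net of $B(0,\sqrt d)$ with mesh $1/\Lambda$, having at most $(3t\Lambda)^d$ points in $B(0,t)$ for each $t\ge1$. Fix also a fine net with mesh $1/d$. There are at most $d^{3d}$ pairs consisting of a coarse point $z$ and a fine point $z'$. We consider only pairs with $|z|\ge r/2$, $|z-z'|\le2/\Lambda$ and $z$ within distance $1$ of the cell. Put $\Delta=\Lambda^{-0.3}$.

*Deep proposals.* Call $b$ *deep* for $z$ if $|x-z|^2\le R^2-\Delta$. Since $E^0\rho(x)=I(|x|\ge R)$, F1 and F2 show that the expected $\nu$-mass of deep proposals is at least $V(1-13\Delta-e^{-2|z|^2})$. This is always at least $d\Lambda^{0.7}$, and it is $(1-o(1))V$ when $|z|>\Lambda$. By Proposition 2.3.1 and a union bound, these estimates hold for the actual masses up to an error $d^{-20}$.

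A Poisson variable with mean $m\gg d$ is less than $d$ with probability at most $e^{-(1-o(1))m}$. Also, $\zeta V\ge(\frac12+\frac\varepsilon2)d\Lambda$. So the probability that some $z$ has fewer than $d$ deep proposals in $\mathcal Z_1$ is at most
$$(3\Lambda^2)^de^{-d\Lambda^{0.7}/2}+(3\sqrt d\Lambda)^de^{-(1/2+\varepsilon/3)d\Lambda}=o(10^{-d}).$$

*Lost proposals.* A deep proposal is *lost* for $z'$ if $\max(|x-z'|^2,|x^*-z'|^2)>R^2-\Delta/2$. In that case one of the following holds:

1. $|x-z'|^2-|x-z|^2>\Delta/4$;
2. $|x+w-z'|^2-|x-z'|^2>\Delta/8$;
3. $|x^*-z'|^2-|x+w-z'|^2>\Delta/8$.

Each case has negligible expected mass, as we now check. For case 1, apply F3 to $x-z$, which gives a factor $\exp(-\Omega(\Lambda^{1.4}))$. For case 3, apply F3 to $\xi$.

In case 2, suppose first that $0\notin T$. Then $w$ is either zero or the move computed without the origin. The latter is isotropic with norm at most $\Lambda^{-0.9}$, so F3 gives a factor $\exp(-\Omega(\Lambda^{1.2}))$.

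Suppose instead that $0\in T$. Then $|x+w|^2=R^2+|w|^2\le|x|^2+|w|^2$, so the difference in case 2 is at most $|w|^2+2|w||z'|$. This forces $|z'|>\Lambda^{0.55}$. But $x$ lies in $B(0,R')\cap B(z,R')$, which then has negligible volume by F2.

By Proposition 2.3.1, except with probability $d^{3d}e^{-d^2}$, the lost mass is at most $2d^{-20}$ for every pair. The probability that some pair has $d$ lost proposals in $\mathcal Z_1$ is then at most $d^{3d}(3d^{-20})^d$.

Outside the events above, take $p$ in the cell with $|p|\ge r$, and let $z$ and $z'$ be its nearest coarse and fine points. Some proposal of $\mathcal Z_1$ is deep for $z$ and not lost for $z'$. The squared distance from its center to $p$ is at most $R^2-\Delta/2+O(d^{-1/2})<R^2-h$. $\blacksquare$

### 4.4 Covering Near the Non-Target Points

We first show that the contact directions are nearly uniform, and that different points share few proposals. Below, a *monomial* $\chi(u)$ is a product of at most two coordinates of $u$, possibly empty.

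**Proposition 4.4.1.** *Fix $A\ge1$ and finitely many bounded Lipschitz functions $\varphi$ on $\mathbb R$. With $P^0$-probability $1-O(d^{-10})$, the following hold.*

- **R1.** *For each $\varphi$, each monomial $\chi$ and all $|v|\le d$,*
$$\int\chi(u)\varphi(\langle u,v\rangle)\,d\nu_0=d\,E[\chi(U)\varphi(\langle U,v\rangle)]+O(d^{-20}).$$
- **R2.** *For each $y\in\mathcal Y\cap B(0,\sqrt d)$ and each monomial, $\int\chi\,d\nu_y=d\,E\chi(U)+O(d^{-20})$. In particular, $\int\langle u,v\rangle^2d\nu_y\le2|v|^2$ for all $v$.*
- **R3.** *For distinct $y,y'\in\mathcal Y\cap B(0,\sqrt d)$, we have $\nu(\mathcal B_y\cap\mathcal B_{y'})\le2d^{-20}$.*
- **R4.** *With $j=|T(b)\cap T(\tilde b)|$, we have $\iint_{\mathcal B_0\times\mathcal B_0}A^jI(j\ge2)\,d\nu\,d\nu\le d^{-20}$.*

**Proof:** By the Mecke formula and translation invariance,
$$E^0\nu(\mathcal B_0)=E\big[\rho(0)\,|T|\big],$$
where $T$ is the contact set of a proposal at $x=0$. By Proposition 4.2.2, this equals $d$ up to a negligible error. By isotropy, $E^0\nu_0$ is a multiple of the uniform measure.

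The expected number of points of $\mathcal Y\cap B(0,\sqrt d)$ that have another point within distance $\sigma$ is $O(5^d\operatorname{Vol}B(0,\sigma))$, which is negligible. We exclude such points. Then R1 follows from Proposition 2.3.1, using a net of mesh $d^{-21}$ for $v$, which has $e^{O(d\Lambda)}$ elements.

For R2 and R3, use the Mecke formula to add $y$, or both $y$ and $y'$, and apply Proposition 2.3.1 at $z=y$. The union bound costs a factor $e^{O(d)}$. An added point at distance at least $\sigma$ from $y$ affects only those $x$ in the intersection of two balls of radius $R'$. This set has negligible volume by F2, and $E\rho(x)\le1$. So the means are as claimed.

For R4 we take expectations. Pairs with $|x-\tilde x|<\sigma$ contribute at most $A^de^Vd^2\operatorname{Vol}B(0,\sigma)$, which is negligible. For the other pairs, $E^0\rho(x)\rho(\tilde x)\le2$. Given that both balls are empty, $j-1$ is at most a Poisson variable with negligible mean, by F2. So the expectation is negligible, and Markov's inequality applies. $\blacksquare$

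**Proposition 4.4.2.** *For a suitable $\theta=\theta(\varepsilon)$, with $P^0$-probability $1-o(1/d)$, the balls of the centers of $\mathcal Z_1\cup\mathcal Z_2$ cover all $p$ with $s\,d^{\varepsilon/4}\le|p|\le r$.*

**Proof:** Condition on $\mathcal Y$ satisfying R1–R4. The constant $A$ and the three functions $\varphi$ that we need appear below, and they depend only on $\varepsilon$.

*Step 1: the first round leaves only one side open.* Let $u_1,\dots,u_n$ be the directions at $0$ of the proposals in $\mathcal Z_1\cap\mathcal B_0$, and let $M=\sum_iu_i$. By R2 and Proposition 2.2.1, with probability $1-o(1/d)$,
$$(1+2\varepsilon)d\le n\le2d,\qquad|M|^2=(\zeta+o(1))d.\tag{4}$$
We claim that for some $a=a(\varepsilon)\in(0,1/3)$, except with probability $2^{-d}$,
$$\sum_i|\langle u_i,p\rangle|\ge a\sqrt d\quad\text{for all unit vectors }p.\tag{5}$$
This is an inequality of the type of Kashin (1977). We prove it by random rounding, as in Klartag and Livshyts (2020).

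Round the coordinates of $p$ independently and without bias to a point $p'$ of $(a/\sqrt d)\mathbb Z^d$. Then $|p-p'|\le a$ and $E\sum_i|\langle u_i,p-p'\rangle|\le a\sqrt d$. So if (5) fails, some lattice point with $\frac12\le|p'|\le2$ has $\sum_i|\langle u_i,p'\rangle|\le2a\sqrt d$. By F1 there are at most $(15/a)^d$ such lattice points.

The density of $\sqrt d\,U_1$, where $U_1$ is a coordinate of $U$, is at most $1/2$. So R1 with $\varphi(t)=e^{-|t|/a}$ gives $E\exp(-\sqrt d\,|\langle u_i,p'\rangle|/a)\le3a$. By Markov's inequality, (5) fails with probability at most
$$(15/a)^d\,e^{2d}\,(3a)^{(1+2\varepsilon)d},$$
which is at most $2^{-d}$ for small $a$.

Put $\alpha=a/8$. Call a unit vector $p$ *open* if $\langle u_i,p\rangle<\alpha/\sqrt d$ for all $i$. Every open $p$ satisfies
$$-\langle M,p\rangle=\sum_i|\langle u_i,p\rangle|-2\sum_i\langle u_i,p\rangle_+\ge\tfrac12a\sqrt d.\tag{6}$$

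*Step 2: the weights of the second round.* Condition also on $\mathcal Z_1\cap\mathcal B_0$, satisfying (4) and (5). For $b\in\mathcal B_0$, write $\omega(b)=\omega_{\rm in}(b)\,\omega_{\rm out}(b)$ by splitting the sum and the integral in (3) between $\mathcal B_0$ and its complement.

Let $G$ be the set of $b\in\mathcal B_0$ whose contact set meets that of each member of $\mathcal Z_1\cap\mathcal B_0$ only in $0$. By R3, $\nu(\mathcal B_0\setminus G)=O(d^{-18})$. By R3, and by R1 with $\varphi(t)=e^{-\theta t}$ on $[-1,1]$,
$$\int_{\mathcal B_0}(e^{F_b}-1)\,d\nu=d\,(Ee^{-\theta U_1}-1)+o(1)=\theta^2/2+o(1).$$
Therefore
$$\omega_{\rm in}(b)\ge\tfrac12\exp\big(-\theta\langle u_0(b),M\rangle-\zeta\theta^2/2\big)\qquad\text{for }b\in G.\tag{7}$$

The factor $\omega_{\rm out}$ is independent of $\mathcal Z_1\cap\mathcal B_0$ and has mean $1$. By the Laplace formula,
$$E\,\omega_{\rm out}(b)\,\omega_{\rm out}(\tilde b)=\exp\Big(\zeta\int_{\mathcal B_0^c}(e^{F_b}-1)(e^{F_{\tilde b}}-1)\,d\nu\Big).$$
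A proposal $b'$ contributes to this integral only if $T(b')$ meets $T(b)$ in a single point $y\ne0$ and meets $T(\tilde b)$ in a single point $y'\ne0$. Those with $y\ne y'$ have mass $O(d^{-18})$, by R3.

For each common point $y=y'$, the contribution is at most $2\theta^2e^{2\theta}$ in absolute value. This follows from $|e^t-1|\le e^\theta|t|$ for $|t|\le\theta$, the Cauchy–Schwarz inequality and R2. Hence, with $j=|T(b)\cap T(\tilde b)|$ and some $A=A(\theta)$,
$$\big|\operatorname{Cov}(\omega_{\rm out}(b),\omega_{\rm out}(\tilde b))\big|\le O(d^{-18})+A^jI(j\ge2).\tag{8}$$
In particular, $E\,\omega_{\rm out}(b)^2\le2A^d$.

*Step 3: the second round closes the open side.* Choose a Lipschitz function $\varphi$ with $0\le\varphi(t)\le\frac12e^{\theta t-\zeta\theta^2/2}$, with equality when $|t-\zeta\theta|\le2$, and with $\varphi(t)=0$ when $|t-\zeta\theta|\ge3$. By (7), $\mathcal Z_2$ contains a Poisson subprocess with intensity
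$$\varepsilon\,I(b\in G)\,\varphi(-\langle u_0(b),M\rangle)\,\omega_{\rm out}(b)\,I\big(\omega_{\rm out}(b)\le d^{\varepsilon d/9}\big)\,\nu(db).$$
Let $\mu$ be the image of this intensity under $u_0$.

The last indicator removes a negligible expected mass, since $E\,\omega_{\rm out}^2\le2A^d$. Without that indicator, the integral of any monomial has variance $O(d^{-16})$, by (8) and R4. By Chebyshev's inequality and R1, with probability $1-O(d^{-6})$, all monomials satisfy
$$\int\chi\,d\mu=\varepsilon d\,E\big[\chi(U)\,\varphi(-\langle U,M\rangle)\big]+O(d^{-4}).$$

By (4), $-\langle U,M\rangle$ is asymptotically $N(0,\zeta)$. The factor $e^{\theta t-\zeta\theta^2/2}$ turns this law into $N(\zeta\theta,\zeta)$. Hence $\varepsilon d/4\le|\mu|\le\varepsilon d$, and $\mu$ satisfies the hypotheses of Proposition 2.2.1. By symmetry about the axis $M$,
$$\int u\,d\mu=-\tau M+o(1),\qquad\text{where }\ \tau|M|^2\ge(\theta-3)\,\varepsilon d/4.$$
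So $\tau\ge\varepsilon(\theta-3)/8$. We fix $\theta$ so large that this implies $\tau a\ge6$.

By Proposition 2.2.1, with probability $1-o(1/d)$, the subprocess has at most $d$ points and the sum $M'$ of their directions satisfies $|M'+\tau M|\le\sqrt d$. Then (6) gives $\langle M',p\rangle\ge2\sqrt d$ for every open $p$. Thus some direction $u$ of the second round has $\langle u,p\rangle\ge2/\sqrt d$.

*Step 4: from directions to balls.* We have shown that for every $p\ne0$, some $b\in(\mathcal Z_1\cup\mathcal Z_2)\cap\mathcal B_0$ has $\langle u_0(b),p\rangle\ge\alpha|p|/\sqrt d$. By the Mecke formula, Proposition 4.2.2 and $E[\omega\mid\mathcal Y]=1$, the expected number of unsound proposals in this set is negligible. So we may assume that $b$ is sound.

By (2), $\operatorname{dist}(x^*,\mathcal Y)^2\ge|x^*|^2-2h$. Since $|x|\ge\sqrt d/5$ and $|x^*-x|=o(1)$, we also have $\langle x^*,p\rangle\ge\alpha|p|/6$. For $s\,d^{\varepsilon/4}\le|p|\le r$, it follows that
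$$|p-x^*|^2\le|x^*|^2-\alpha|p|/3+|p|^2\le|x^*|^2-\alpha|p|/4<|x^*|^2-2h.\qquad\blacksquare$$

### 4.5 Completing the Cover

**Proof of Proposition 4.2.1:** Call $y\in\mathcal Y$ *exceptional* if one of the following fails.

1. The conclusion of Proposition 4.3.1 holds at $y$.
2. There is no target point in $B(y,s\,d^{\varepsilon/4})$.
3. The shell $B(y,2r_0)\setminus B(y,r_0)$ contains $Kd$ target points whose directions from $y$ satisfy F4.

Condition 2 fails with probability at most $\lambda(5s\,d^{\varepsilon/4-1/2})^d=(5d^{-\varepsilon/2})^d$. The shell in condition 3 contains at least $d^{d/3}$ target points on average. So exceptional points have intensity at most $3\cdot10^{-d}$.

Start with the centers of $\mathcal Z_1\cup\mathcal Z_2$. For each exceptional $y$, add the at most $5^d$ points given by Proposition 2.1.1.

For each other $y$ at which the conclusion of Proposition 4.4.2 fails, add the $Kd$ points from condition 3. Their nearest non-target point is $y$. For each $p$ with $0<|p-y|\le r$, one of them satisfies
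$$\langle x-y,p-y\rangle\ge\Lambda^{-0.05}|p-y|>|p-y|^2,$$
so its ball contains $p$.

All target points in all Voronoi cells are now dominated. The choices can be made translation covariantly, and the resulting set has intensity at most
$$1+5\varepsilon+5^d\cdot3\cdot10^{-d}+Kd\cdot o(1/d)=1+5\varepsilon+o(1).\qquad\blacksquare$$

**Proof of the upper bounds in Theorems 3.2.1–3.2.3:** For Theorem 3.2.1, use Proposition 4.2.1 when $\lambda\ge d^{(1/2-\varepsilon/2)d}$. For smaller $\lambda$, use Proposition 4.1.1 with $\varepsilon/2$ in place of $\varepsilon$ and with $\zeta=1+\varepsilon$. Since $\varepsilon$ is arbitrary, $\limsup c_d(\lambda)\le1$ as $d,\lambda\to\infty$.

For Theorem 3.2.2, take $\varepsilon=1/10$ and $\zeta=1$ in Proposition 4.1.1, and combine it with Proposition 4.2.1 in the same way. Use $c_d(\lambda)\le\lambda$ for $\lambda\le2$, and $c_d(\lambda)\le\min(\lambda,5^d)$ for bounded $d$.

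For Theorem 3.2.3, run the construction with $s=h=0$ and without $\mathcal X$. Step 4 then covers all $0<|p|\le r$, and condition 2 is dropped. The centers in condition 3 may be placed freely in the shell. Exceptional cells are covered by the second part of Proposition 2.1.1. $\blacksquare$

## 5 Lower Bounds on the Domination Number

### 5.1 Two Counting Arguments

**Proof of the lower bound in Theorem 3.2.2:** Condition on the $n$ pooled points in a cube $Q$ and on the two class sizes, and let $j$ be the smaller size. All $\binom nj\ge(n/j)^j$ labelings are equally likely.

A labeling with $\gamma(Q)\le k$ can be recovered from two sets of size at most $k$: a dominating set, and the nearest non-target points of its members. So there are at most $(en/k)^{2k}$ such labelings. For $k=j/20$, their proportion is at most
$$\big((20e)^{0.1}\,2^{-0.9}\big)^j\le0.81^j.$$
Since $j/\operatorname{Vol}Q\to\min(\lambda,1)$, the bound follows. $\blacksquare$

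**Proof of the lower bound in Theorem 3.2.3:** The centers of the empty balls that meet a given bounded set almost surely form a bounded set. So a family of finite intensity is locally finite.

Suppose that at most $d$ of its spheres pass through some $y\in\mathcal Y$. Then some $p\ne0$ has $\langle p,x-y\rangle\le0$ for all their centers $x$, and $y+tp$ is uncovered for small $t>0$. Thus every $y$ lies on at least $d+1$ spheres. Almost surely no sphere contains more than $d+1$ points of $\mathcal Y$. Counting incidences per unit volume gives the bound. $\blacksquare$

### 5.2 The Sharp Bound

The first argument above spends as much on describing a radius as on describing a center. To obtain the constant $1$, we show that a very coarse description of the radii suffices.

**Proof of the lower bound in Theorem 3.2.1:** Fix $\eta\in(0,1/10)$, and set
$$\ell=\log\lambda,\quad t=\lambda^{-\eta},\quad\kappa=t^{1/10},\quad J_0=\lceil6/\eta\rceil,\quad J=\lceil J_0/\eta\rceil,\quad R_1=\operatorname{rad}(1).$$
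Let $d$ and $\lambda$ be large in terms of $\eta$ only, and suppose that $c_d(\lambda)<1-9\eta$. Let $Q$ be a cube of volume $m\to\infty$. Write
$$a_x(z)=\log\operatorname{Vol}B(x,|z-x|),\qquad a_x=\min_{y\in\mathcal Y}a_x(y).$$

*Step 1: regular prototypes.* Call $x\in\mathcal X$ *regular* if $-5\ell\le a_x\le\log(5\ell)$ and at most $J_0$ non-target points satisfy $a_x(y)\le a_x+3t$. The volume $e^{a_x}$ is a standard exponential variable. So a typical $x$ is irregular with probability at most $2\lambda^{-5}+(20\ell t)^{J_0}\le3\lambda^{-5}$. By the Cauchy–Schwarz inequality, the target points dominated by irregular vertices have intensity $O(\lambda^{-1/2})$.

Let $S$ consist of the regular members of a minimum dominating set for $Q$. With probability at least $0.9$, we have $|S|\le(1-9\eta)m$, and the balls of $S$ cover all but at most $m$ target points of $Q$.

*Step 2: little volume is uncovered.* Let $\mathcal U$ be the part of $Q$ not covered by these balls. Round each $a_x$, $x\in S$, up to a multiple of $\lambda^{-2}$. This covers at most $\ell m/\lambda$ extra volume. The expected number of ways to choose at most $m$ target points of $Q$, with such rounded values, is at most $(e\lambda^4)^m$.

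A choice that leaves volume at least $10\ell m/\lambda$ uncovered leaves at most $m$ target points uncovered with probability at most $e^m\lambda^{-6m}$. By the Mecke formula, with probability tending to $1$ there is no choice that does both. So we may assume that
$$\operatorname{Vol}\mathcal U\le11\,\ell m/\lambda.\tag{9}$$

*Step 3: coarse radii.* Round each $a_x$ down to a multiple $a'_x$ of $t^2$, and put
$$I_k(z)=\{x\in S:\ a_x(z)\le a'_x+kt\}.$$
Let $\mathcal G$ be the set of $z\in Q$, at distance at least $R_1$ from $\partial Q$, that satisfy the following.

- (a) $a_x(z)\ge a'_x$ for all $x\in S$.
- (b) $|I_3(z)|\le J$.
- (c) $I_1(z)$ is empty, or its affine hull is at distance at least $\kappa R_1$ from $z$.

The set $\mathcal G$ depends only on $S$ and the values $a'_x$. We claim that
$$\operatorname{Vol}\mathcal G\le2^J\operatorname{Vol}\mathcal U.\tag{10}$$

Let $z\in\mathcal G$. For $d\ge60/\eta$, regularity gives $|z-x|\ge\kappa R_1$ for all $x\in S$, and $|z-x|\le R_1/\kappa$ for $x\in I_1(z)$. Let $v$ be $z$ minus its orthogonal projection on the affine hull of $I_1(z)$, with $v=0$ if this set is empty. Put
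$$z^*=z+\frac{t\kappa^2}{4d}\,v.$$
Since $|v|\le R_1/\kappa$, we have $z^*\in Q$ and $|a_x(z^*)-a_x(z)|\le t/2$ for all $x\in S$. For $x\in I_1(z)$, Pythagoras' theorem and (c) give
$$a_x(z^*)-a_x(z)\ge\frac d2\log\Big(1+\frac{t\kappa^6}{2d}\Big)\ge\frac{t^{1.6}}8\ge t^2.$$
So $a_x(z^*)\ge a'_x+t^2>a_x$ for every $x\in S$, which means that $z^*\in\mathcal U$.

On each set where $I_1(z)$ is constant, the map $z\mapsto z^*$ is affine with Jacobian at least $1$. Also, $I_1(z)\subset I_2(z^*)\subset I_3(z)$, so a given $z^*$ is compatible with at most $2^J$ values of $I_1(z)$. This proves (10).

*Step 4: most non-target points lie in $\mathcal G$.* Every non-target point satisfies (a). By regularity, $\sum_y|I_3(y)|\le J_0m$, so at most $\eta m$ of them violate (b).

Suppose that $y$ satisfies (b) but not (c). Then there are at most $J$ target points in the ball of volume $10\ell$ about $y$ whose affine hull passes within $\kappa R_1$ of $y$. In the corresponding affine combination, some coefficient is at least $1/J$. Taking $y$ as the origin, one of these points is therefore within $J\kappa R_1$ of the linear span of the others.

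Such a neighborhood of a subspace occupies at most a fraction $2^{d/2}(J\kappa)^{d-J}$ of the ball, because a product of unit balls in orthogonal subspaces lies in a ball of radius $\sqrt2$. So for a typical $y$, the probability that such a configuration exists is at most
$$J(10\ell\lambda)^J\,2^{d/2}(J\kappa)^{d-J}\le\eta/100.$$
Combining this with Markov's inequality, (9) and (10), we find that with probability at least $1/2$,
$$|\mathcal Y\cap\mathcal G|\ge(1-3\eta)m\qquad\text{and}\qquad\operatorname{Vol}\mathcal G\le11\cdot2^J\ell m/\lambda.\tag{11}$$

*Step 5: counting.* Condition on $\mathcal X$, with $|\mathcal X\cap Q|\le2\lambda m$. Each $a'_x$ has at most $7\ell\lambda^{2\eta}$ possible values. So there are at most
$$\lambda^{(1+3\eta)(1-9\eta)m}\le\lambda^{(1-6\eta)m}$$
possible sets $\mathcal G$. By the Poisson tail bound, each of them satisfies (11) with probability at most $\lambda^{-(1-4\eta)m}$. Hence the probability of (11) tends to $0$, a contradiction. Thus $c_d(\lambda)\ge1-9\eta$. $\blacksquare$

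## 6 Classification with CCCDs

### 6.1 Prototypes and the Bayes Risk

Consider $N$ i.i.d. labeled observations from two classes. Let $f_j$ be the density of class $j$ multiplied by its prior probability, so that the Bayes risk is $L^*=\int\min(f_0,f_1)$. Let $\gamma_j$ be the domination number with class $j$ as the target.

**Theorem 6.1.1.** *For every $d$ and all densities, $\gamma_0/N$ converges in $L^1$ to*
$$\Gamma_0=\int_{\{f_0f_1>0\}}f_1\,c_d(f_0/f_1),\qquad\text{and}\qquad\tfrac1{20}L^*\le\Gamma_0\le C_dL^*.$$
*The same holds with the classes interchanged.*

See the Appendix for the proof. Ceyhan et al. (2021) obtained the convergence for bounded continuous distributions, and the new content is the dimension-free comparison with $L^*$. If $f_0\ge\lambda_0f_1$ everywhere, Theorem 3.2.1 gives $\Gamma_0=(1+o(1))\int f_1$ as $d,\lambda_0\to\infty$.

The CCCD classifier $g_N$ assigns to $z$ the class of the prototype $x$ that minimizes $|z-x|$ divided by the radius of the ball of $x$. Let $L(g_N)$ be its error probability given the data.

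**Theorem 6.1.2.** *There is an absolute constant $C$ such that, for every $d$, all densities and any choice of minimum dominating sets,*
$$\limsup_{N\to\infty}E\,L(g_N)\le C\,L^*\log(1/L^*).$$
*In particular, $g_N$ is consistent whenever $L^*=0$, with no gap required between the classes.*

**Proof:** We use the compression argument of Littlestone and Warmuth (1986). The classifier makes no training errors. It is determined by two labeled subsamples of size at most $\gamma_0+\gamma_1$: the prototypes, and their nearest points of the opposite class. So for $0<q\le1/4$,
$$P\big(\gamma_0+\gamma_1\le qN,\ L(g_N)>\delta\big)\le(e/q)^{2qN}e^{-\delta N/2}.$$
This tends to $0$ if $\delta>4q\log(e/q)$. By Theorem 6.1.1 we may take any $q>2L^*\sup_dC_d$. If there is no such $q\le1/4$, the assertion is trivial for large $C$. $\blacksquare$

### 6.2 Comparison with PE-PCDs

Every arc of a PE-PCD joins two points in the same Delaunay cell of the non-target class. This is the only property that we use.

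**Proposition 6.2.1.** *In the Poisson model, for large $d$ and any expansion parameter, every stationary dominating set of the PE-PCD has intensity at least*
$$\frac{\lambda}{1+\lambda(3/\sqrt d)^d}.$$

**Proof:** Let $\mathfrak S$ be the Delaunay cell containing the origin, and let $t$ be its circumradius. The circumball is empty and contains the origin. A net argument therefore gives
$$P(t>u)\le5^d\exp(-\operatorname{Vol}B(0,u/2)).$$
Hence $E\operatorname{Vol}B(0,t/2)\le3d$, and $Et^d\le3d(\sqrt d/2)^d$ by F1. Hadamard's inequality gives $\operatorname{Vol}\mathfrak S\le(2t)^d/d!$, so $E\operatorname{Vol}\mathfrak S\le(3/\sqrt d)^d$.

A dominating set meets every cell occupied by $\mathcal X$. By the Mecke formula, such cells have intensity $\lambda E[1/(1+|\mathcal X\cap\mathfrak S|)]$. Jensen's inequality gives the result. $\blacksquare$

Thus, for $1\ll\lambda\ll(\sqrt d/3)^d$, a PE-PCD retains almost every majority point, whereas a CCCD retains a fraction $(1+o(1))/\lambda$ of them.

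## 7 Summary and Discussion

We have shown that the number of prototypes of a CCCD is governed by the overlap of the classes, with constants that do not depend on the dimension. In high dimensions and under heavy imbalance, one prototype per minority point is asymptotically necessary and sufficient. The growth with $d$ seen for PE-PCDs comes from confining the proximity regions to Delaunay cells.

Near-minimum dominating sets can also be easy to find. For homogeneous data with $1\ll\lambda\le d^{(1/2-\varepsilon)d}$, the rule of Proposition 4.1.1, with $\zeta$ slightly above $1$, is asymptotically optimal by Theorem 3.2.1. It keeps the largest balls and adds the points that they miss, which requires only the matrix of distances.

Our results take the sample size to infinity before the dimension, so they do not describe small samples in high dimensions. It would be useful to know whether the constant $1$ persists when the minority sample is only polynomial in $d$. The behavior of $c_d(\lambda)$ as $d\to\infty$ for fixed $\lambda$ remains undetermined beyond the bounds above, as does the rate of convergence in Theorem 3.2.1. We also do not know whether the logarithm in Theorem 6.1.2 can be removed.

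## 8 Appendix

### 8.1 Proof of Proposition 2.3.1

Put $v=\operatorname{Vol}B(z,\sigma)$, and let $E_1$ denote expectation given $\mathcal Y\cap B(z,\sigma)=\emptyset$. From $0\le f\le\rho$ we get $Ef\le E_1f+v$ and $E_1f\le e^vEf$. So $|E_1W-EW|\le2d^2v$, which is negligible. From now on we work under this conditioning.

Let $n=8d^2$, and let $x_1,\dots,x_n$ be independent and uniform in $B(z,R')$. Then
$$E_1\Big(\frac{W-E_1W}{d^2}\Big)^n=E\prod_{i=1}^n\bar f_i,\qquad\bar f_i=f(x_i)-E_1f(x_i),$$
where $E_1$ acts on $\mathcal Y$ only.

Put $B_i=B(x_i,R')\setminus B(z,\sigma)$ and $\delta=nd^2e^{-2\sigma^2}$. Join $i$ and $j$ if $|x_i-x_j|<\sigma$, and let $k$ be $n$ minus the number of components of this graph. At least $n-2k$ indices are isolated. For isolated $i$, let $O_i=B_i\cap\bigcup_{j\ne i}B_j$, which has volume at most $\delta$ by F2. Let $H$ be the number of isolated $i$ with $\mathcal Y\cap O_i=\emptyset$.

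Fix the $x_i$, and choose one representative from each component. We estimate the factors in three stages.

1. For isolated $i$, integrate out the points in $B_i\setminus O_i$. This replaces $\bar f_i$ by a function of $\mathcal Y\cap O_i$ with mean zero. Its absolute value is at most $2$, because the conditional mean of $\rho(x_i)$ is at most $e^{\delta+v}\le2$. Having mean zero, it is at most $4\delta$ in absolute value when $O_i$ contains no point.
2. For each of the $k$ indices that are not representatives, use $|\bar f_i|\le4e^V$.
3. For each remaining representative, use $|\bar f_i|\le\rho(x_i)+2$. Then integrate out the part of $B_i$ that lies in no other representative's ball. The part not integrated out has volume at most $\delta$, so the result is at most $4$.

With $p=1+\varepsilon$ and $q=p/(p-1)$, Hölder's inequality now gives
$$E\prod_i\bar f_i\le4^nE\big[e^{Vk}\delta^H\big]\le4^n\big(Ee^{pVk}\big)^{1/p}\big(E\delta^{qH}\big)^{1/q}.\tag{12}$$
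If $k\ge j$, the graph contains a forest with $j$ edges, so $P(k\ge j)\le(n^2v)^j$. Since $e^{pV}v\le d^{-\varepsilon d/3}$, it follows that $Ee^{pVk}\le2$.

It remains to show that $H$ is large. Let $J_1$ be the number of points of $\mathcal Y$ in $\bigcup O_i$. Let $J_2$ be the number of $i$ such that $B_i$ contains a point of $\mathcal Y$ lying in an earlier $B_j$. An isolated $i$ whose $O_i$ contains a point is either counted by $J_2$, or is the first index whose ball contains that point. Hence
$$H\ge n-2k-J_1-J_2.$$

Given the $x_i$, the variable $J_1$ is Poisson with mean at most $n\delta$. So $P(J_1\ge n/8)\le(n\delta)^{n/8}$.

For $J_2$, the union of all the $B_i$ contains at most $3nd^2$ points, except with probability $e^{-nd^2}$. Now fix $\mathcal Y$ and reveal the $x_i$ in order. Every point of $\mathcal Y$ is at distance at least $\sigma$ from $z$, so by F2 it falls in the next ball with probability at most $e^{-2\sigma^2}$. As long as at most $3nd^2$ points have been seen, each index is therefore counted by $J_2$ with conditional probability at most $3\delta$. Thus
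$$P(J_2\ge n/8)\le e^{-nd^2}+(3n\delta)^{n/8}.$$

Together with the bound on $k$, these estimates give $P(H<n/2)\le e^{-\sigma n}$ for large $d$. Hence $E\delta^{qH}\le2e^{-\sigma n}$. By (12), the $L^n$ norm of $W-E_1W$ is at most $8d^2e^{-\sigma/q}$, which is negligible. Markov's inequality completes the proof. $\blacksquare$

### 8.2 Proof of Theorem 6.1.1

Fix $t$ and $m$, and tile $\mathbb R^d$ by cubes of volume $t^d/N$. Keep the cubes that meet $B(0,m)$ and on which $f_1$ has average above $1/m$ and $f_0+f_1$ has average below $m$. We take $m$ outside the countable set of values for which a corresponding level set has positive measure.

By Lebesgue's differentiation theorem, for almost every $z$, the rescaled data in the cube containing $z$ converge in total variation to independent Poisson processes with intensities $f_0(z)$ and $f_1(z)$ on a cube of side $t$. The counts in kept cubes have bounded moments. By dominated convergence, the expectations of $N^{-1}\sum\gamma(Q)$ and $N^{-1}\sum\beta(Q)$, summed over kept cubes, converge to the integrals of their Poisson counterparts over
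$$A_m=\{z\in B(0,m):\ f_1(z)>1/m,\ f_0(z)+f_1(z)<m\}.$$

Resampling one observation changes $\sum\gamma(Q)$ by at most the counts in two kept cubes. So $N^{-1}\sum\gamma(Q)$ has variance $O(1/N)$, by the Efron–Stein inequality. The expected proportion of observations that belong to class $1$ and lie outside the kept cubes tends to $\int_{A_m^c}f_1$.

Apply (1), and let $N\to\infty$, then $t\to\infty$, then $m\to\infty$. By scaling and Proposition 3.1.1, the Poisson term for $\gamma$ tends to $\Gamma_0$, and the error terms vanish. The bounds on $\Gamma_0$ follow from Theorem 3.2.2, since $f_1\min(f_0/f_1,1)=\min(f_0,f_1)$. $\blacksquare$

## 9 Acronyms and Abbreviations

| | |
|---|---|
| **CCCD** | Class cover catch digraph |
| **PCD** | Proximity catch digraph |
| **PE-PCD** | Proportional-edge PCD |
| **VC** | Vapnik–Chervonenkis |

## References

Bien, J. and Tibshirani, R. (2011). Prototype selection for interpretable classification. *Annals of Applied Statistics*, 5.

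Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36.

Bukh, B., Gao, J., Liu, X., Pikhurko, O., and Sun, S. (2025). Covering large-dimensional Euclidean spaces by random translates of a given convex body. arXiv:2510.25685.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, 1.

Cannon, A. H. and Cowen, L. J. (2004). Approximation algorithms for the class cover problem. *Annals of Mathematics and Artificial Intelligence*, 40.

Ceyhan, E. (2010). Extension of one-dimensional proximity regions to higher dimensions. *Computational Geometry*, 43.

Ceyhan, E. and Priebe, C. E. (2005). The use of domination number of a random proximity catch digraph for testing spatial patterns of segregation and association. *Statistics & Probability Letters*, 73.

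Ceyhan, E., Wierman, J. C., and Xiang, P. (2021). Law of large numbers for a two-dimensional class cover problem. *ESAIM: Probability and Statistics*, 25.

DeVinney, J. (2003). *The Class Cover Problem and Its Application in Pattern Recognition*. PhD thesis, Johns Hopkins University.

DeVinney, J. and Priebe, C. E. (2006). A new family of proximity graphs: Class cover catch digraphs. *Discrete Applied Mathematics*, 154.

DeVinney, J. and Wierman, J. C. (2002). A SLLN for a one-dimensional class cover problem. *Statistics & Probability Letters*, 59.

Dumer, I. (2007). Covering spheres with spheres. *Discrete & Computational Geometry*, 38.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41.

Klartag, B. and Livshyts, G. V. (2020). The lower bound for Koldobsky's slicing inequality via random rounding. In *Geometric Aspects of Functional Analysis*. Springer.

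Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Manukyan, A. and Ceyhan, E. (2016). Classification of imbalanced data with a geometric digraph family. *Journal of Machine Learning Research*, 17.

Manukyan, A. and Ceyhan, E. (2017). Classification using proximity catch digraphs. arXiv:1705.07600.

Priebe, C. E., DeVinney, J. G., and Marchette, D. J. (2001). On the distribution of the domination number for random class cover catch digraphs. *Statistics & Probability Letters*, 55.

Priebe, C. E., Marchette, D. J., DeVinney, J. G., and Socolinsky, D. A. (2003). Classification using class cover catch digraphs. *Journal of Classification*, 20.

Rogers, C. A. (1957). A note on coverings. *Mathematika*, 4.

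Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica*, 11.

Wierman, J. C. and Xiang, P. (2008). A general SLLN for the one-dimensional class cover problem. *Statistics & Probability Letters*, 78.
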